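# Uniform interpolants as infima and suprema for modal logics K, GL, and iSL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform interpolants obey the rules for propositional quantifiers. We ask whether they can *be* quantifiers: is there a complete algebra, with exactly the given logic, in which they are the infima and suprema over all elements? We find such algebras for three modal logics: (1) for K, the subsets of a tree, with a cofinite modality; (2) for GL, the subsets of an ordinal $\Theta$ with the Cantor derivative, which work if and only if $\omega^\omega\le\Theta\le\omega_1$; and (3) for intuitionistic strong Löb logic iSL, the open subsets of Cantor space modulo countable sets, with a modality whose Löb axiom follows from the Baire category theorem. The last algebra is existentially closed. Its Heyting reduct gives the same results for Pitts' quantifiers in intuitionistic logic.

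## 1 Introduction

A logic has uniform interpolation when every formula $\varphi$ has, for each variable $p$, a strongest $p$-free consequence $\exists p\,\varphi$ and a weakest $p$-free antecedent $\forall p\,\varphi$. This was proved for intuitionistic logic IL by Pitts [10], and it also holds for K and GL [4,12,15] and for iSL [8,16]. Férée, van der Giessen, van Gool and Shillito [8] give verified programs that compute these formulas for K, GL and iSL.

What do the computed quantifiers range over? The established semantic answer uses bisimulations, or sheaves over finite Kripke frames [9,15,17]. There, a witness for $\exists p\,\varphi$ may require a change of the underlying frame. One would like a single structure in which $\exists p$ simply means "for some proposition", with no restriction to a family of admissible propositions.

For Gödel–Dummett logic, the unit interval is such a structure [2]. For IL, the closest result we know is negative. Połacik [11] showed that Pitts' quantifiers differ from quantification over open sets, although the two agree on the monadic language over sufficiently regular spaces. The usual semantics fail for the modal logics as well (Proposition 1).

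In this article we give a positive answer for all four logics. Section 3 treats K, by a simple variation on unravelling. Section 4 determines exactly which ordinal spaces work for GL. Our main result, in Section 5, concerns iSL and IL. The obstruction to topological semantics disappears when open subsets of Cantor space are taken modulo countable sets. We equip this algebra with a modality that makes it a characteristic model of iSL, and prove that the interpolants of [8] are its infima and suprema, for arbitrary parameters. To our knowledge, no such complete algebra was known even for IL.

The programs of [8] are therefore quantifier elimination procedures for concrete structures. Our proofs are on paper, in ZFC, and take the existence of uniform interpolants as given.

## 2 Complete algebras and uniform interpolation

Throughout, $L$ is one of K, GL, IL and iSL. The logic iSL extends IL by necessitation and the axioms $\Box(p\to q)\to(\Box p\to\Box q)$ and $(\Box p\to p)\to p$. It proves $\varphi\to\Box\varphi$. An *iSL-algebra* is a Heyting algebra with an operator $\Box$ that preserves finite meets and satisfies $(\Box a\to a)\le a$.

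### 2.1 Uniform interpolants

We use three known facts.

- **(F1)** From $\varphi$ and $p$ one can compute formulas $\exists p\,\varphi$ and $\forall p\,\varphi$, whose variables are among those of $\varphi$ other than $p$, such that for all $p$-free $\psi$,
$$\vdash\varphi\to\psi\iff{}\vdash\exists p\,\varphi\to\psi,\qquad \vdash\psi\to\varphi\iff{}\vdash\psi\to\forall p\,\varphi .$$
See [8,10].
- **(F2)** On $\Box$-free formulas, the interpolants of iSL are those of IL [8, §5.2].
- **(F3)** In iSL, each variable-free formula is equivalent to $\top$ or to some $\Box^n\bot$ [16, §2.4].

By (F1), both operations respect equivalence, $\exists p$ distributes over finite disjunctions, and $\forall p$ distributes over finite conjunctions. Classically, $\forall p\,\varphi\equiv\neg\exists p\,\neg\varphi$.

### 2.2 Exact algebras

Given a valuation in an $L$-algebra $A$, we write $[\![\varphi]\!]$ for the value of $\varphi$, and $\varphi(a)$ for its value when $p$ is reassigned to $a$.

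**Definition 1.** A complete $L$-algebra $A$ is *exact* if, for every $\varphi$, $p$ and valuation,
$$[\![\exists p\,\varphi]\!]=\bigvee_{a\in A}\varphi(a),\qquad [\![\forall p\,\varphi]\!]=\bigwedge_{a\in A}\varphi(a).$$
It *realises* $L$ if, moreover, every formula valid in $A$ is a theorem of $L$.

We always have $[\![\forall p\,\varphi]\!]\le\varphi(a)\le[\![\exists p\,\varphi]\!]$, so one inequality in each equation is automatic.

A *second-order formula* $\theta$ may contain propositional quantifiers, which are evaluated as joins and meets over $A$. Let $\theta^*$ result from replacing them by interpolants, innermost first.

**Lemma 1.** *Let $A$ be exact.*

1. *Every second-order formula $\theta$ has the same value as $\theta^*$. Thus, if $A$ realises $L$, then $\theta$ is valid in $A$ if and only if $\vdash_L\theta^*$.*
2. *If every variable-free formula valid in $A$ is a theorem, then $A$ realises $L$.*

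*Proof.* The first item follows by induction on $\theta$. For the second, let $\varphi$ be valid, with variables $\bar p$. By exactness the variable-free formula $\forall\bar p\,\varphi$ is valid. So it is a theorem, and it implies $\varphi$. ∎

The next proposition explains why we leave the usual semantics. Its second item is a form of the discrepancy found in [11].

**Proposition 1.**

1. *The powerset algebra of a Kripke frame with nonempty relation is not exact for K or GL.*
2. *The algebra of open sets of a nonempty space is not exact for IL, nor for iSL with any choice of $\Box$.*

*Proof.* (1) Let $\delta=\Box(q\to p)\vee\Box(q\to\neg p)$. Suppose that $(\forall p\,\delta)\wedge\Diamond q$ holds at a point of a finite irreflexive model of the logic. Duplicate a successor satisfying $q$, and make $p$ true at just one of the two copies. This preserves $p$-free formulas and refutes $\delta$, which is impossible. Hence $\vdash(\forall p\,\delta)\to\Box\neg q$.

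Now suppose $wRv$ in a frame and put $[\![q]\!]=\{v\}$. Then $\delta(a)=\top$ for all $a$, while $\Box\neg q$ fails at $w$.

(2) Let $\delta=(p\to q)\vee((p\to q)\to q)$. Suppose that the root of an intuitionistic Kripke model satisfies $\forall p\,\delta$ and refutes $q$. Put a copy of the root below two disjoint copies of the model, and make $p$ true exactly on the first of these. The new root satisfies $\forall p\,\delta$ and refutes $\delta$, which is impossible. Hence $(\forall p\,\delta)\to q$ is provable in IL, and by (F2) in iSL.

In a space with a point $x$, let $[\![q]\!]$ be the complement of $\overline{\{x\}}$. If $x\notin a$, the first disjunct of $\delta(a)$ is $\top$. If $x\in a$, the second is. Yet $[\![q]\!]\ne\top$. ∎

## 3 Basic modal logic K

Let $W$ be a tree, that is, a prefix-closed set of finite sequences. For $a\subseteq W$, put
$$\Box a=\{x:\text{all but finitely many children of }x\text{ lie in }a\}.$$
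This makes $\mathcal P(W)$ a K-algebra. The truth of a formula at $x$ depends only on the valuation on the subtree at $x$.

Every classical modal formula is equivalent to a disjunction of formulas
$$\lambda\wedge\Box\alpha\wedge\bigwedge_{i<k}\Diamond\beta_i,\tag{1}$$
where $\lambda$ is a consistent conjunction of literals. If the formula has positive modal depth, then $\alpha$ and the $\beta_i$ can be taken of smaller depth. Write $\lambda^-$ for $\lambda$ with its literals in $p$ removed.

**Theorem 1.** *For every tree $W$, the algebra $\mathcal P(W)$ is exact for K. For some countable $W$, it realises K.*

*Proof.* We show by induction on modal depth that $x\in[\![\exists p\,\varphi]\!]$ implies $x\in\varphi(a)$ for some $a$. Depth zero is immediate, so let $\varphi$ have the form (1). By (F1), $x$ satisfies
$$\lambda^-\wedge\Box\exists p\,\alpha\wedge\bigwedge_{i<k}\Diamond\exists p(\alpha\wedge\beta_i).$$

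If $k>0$, choose distinct children $y_0,y_1,\dots$ such that $y_n$ satisfies $\exists p(\alpha\wedge\beta_{n\bmod k})$. By induction, some value of $p$ on the subtree at $y_n$ makes $\alpha\wedge\beta_{n\bmod k}$ true at $y_n$. For each remaining child satisfying $\exists p\,\alpha$, choose a value on its subtree that makes $\alpha$ true there. These subtrees are disjoint, so the choices combine into a set $a$. Put $x$ in $a$ exactly when $p$ is a conjunct of $\lambda$. Then $x\in\varphi(a)$.

For the second claim, take the disjoint union of all finite frames, up to isomorphism. Let $W$ consist of the sequences $(w_1,n_1)\cdots(w_m,n_m)$ with $m\ge0$, $w_1Rw_2R\cdots Rw_m$ and $n_i\in\mathbb N$. Each successor of $w_m$ is represented by infinitely many children. Pulling back a valuation therefore preserves truth at nonempty sequences. By the finite model property, every non-theorem fails in $\mathcal P(W)$. ∎

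## 4 Classical provability logic GL

Give an ordinal $\Theta>0$ its order topology, and let $\Diamond a$ be the set of limit points of $a$. Then $\mathcal P(\Theta)$ is a GL-algebra. The Abashidze–Blass theorem says that its logic is exactly GL when $\Theta\ge\omega^\omega$ [1,5]; see also [3]. For smaller $\Theta$, some $\Box^n\bot$ is valid.

The formula $\boxdot\alpha:=\alpha\wedge\Box\alpha$ denotes the interior of $\alpha$. If $a$ and $b$ agree on an open set, so do $\varphi(a)$ and $\varphi(b)$. This lets us assemble a witness interval by interval, as in the composition method for monadic theories [13].

**Theorem 2.** *The algebra $\mathcal P(\Theta)$ is exact for GL if and only if $\Theta\le\omega_1$. Hence it realises GL if and only if $\omega^\omega\le\Theta\le\omega_1$.*

*Proof.* Suppose $\Theta\le\omega_1$. We show by induction on $x<\Theta$, for all $\varphi$ at once, that $x\in[\![\exists p\,\varphi]\!]$ implies $x\in\varphi(a)$ for some $a$. We may assume that $\varphi$ has the form (1). Since GL proves $\Box\alpha\to\Box\boxdot\alpha$, the point $x$ satisfies
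$$\lambda^-\wedge\Box\exists p\boxdot\alpha\wedge\bigwedge_{i<k}\Diamond\exists p(\boxdot\alpha\wedge\beta_i).$$
Put $x$ in $a$ exactly when $p$ is a conjunct of $\lambda$. If $x$ is isolated, then $k=0$ and we are done.

Otherwise $x$ has cofinality $\omega$. Choose $\gamma_0<\gamma_1<\cdots$ converging to $x$ such that $\exists p\boxdot\alpha$ holds throughout $(\gamma_0,x)$. If $k>0$, also arrange that $\gamma_{n+1}$ satisfies $\exists p(\boxdot\alpha\wedge\beta_{n\bmod k})$.

By induction, each $y\in I_n:=(\gamma_n,\gamma_{n+1}]$ has a clopen neighbourhood $C_y\subseteq I_n$ contained in $\alpha(a_y)$ for some $a_y$. For $y=\gamma_{n+1}$ and $k>0$, we can also require $y\in\beta_{n\bmod k}(a_y)$. Cover the compact set $I_n$ by finitely many $C_y$, listing $C_{\gamma_{n+1}}$ first, and remove from each the earlier ones. Let $a$ agree with $a_y$ on the piece coming from $C_y$. Then $\alpha(a)$ contains $(\gamma_0,x)$, and each $\beta_i(a)$ is cofinal in $x$. So $x\in\varphi(a)$.

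For the converse, consider
$$\delta=\Diamond p\wedge\Diamond\neg p\wedge\Box(\boxdot p\vee\boxdot\neg p).$$
If $\gamma_n$ increases strictly to $x$, then $a=\bigcup_n(\gamma_{2n},\gamma_{2n+1}]$ satisfies $x\in\delta(a)$. Thus $\Diamond\top\to\exists p\,\delta$ is valid on $\omega^\omega$, and so is a theorem of GL. If $\Theta>\omega_1$, it follows that $\omega_1\in[\![\exists p\,\delta]\!]$.

But $\omega_1\in\delta(a)$ would partition a final interval of $\omega_1$ into two unbounded, relatively clopen sets. This is impossible, because any two closed unbounded subsets of $\omega_1$ meet. ∎

## 5 Intuitionistic strong Löb logic iSL

The classical proofs fix the value of $p$ at one point and place witnesses around it. By Proposition 1, we must now do without individual points. We will fix the value of $p$ on a perfect set, and place witnesses around all of its points simultaneously. The modality has to be chosen so that these witnesses do not falsify the boxed formulas that should hold there.

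### 5.1 The algebra

A *cylinder of level* $n\ge1$ is a subset of $2^{\mathbb N}$ obtained by prescribing the first $n$ bits. We give it weight $1/n^2$. For $S,Z\subseteq 2^{\mathbb N}$, let $\|S\|$ be the total weight of the cylinders, of all levels, that meet $S$. Let $\|S\mid Z\|$ be the total weight of those that meet $S$ and miss $Z$. Both quantities are countably subadditive in $S$.

**Definition 2.** A set $S$ is *thin* if $\|S\|<\infty$.

This is a variant of the Beurling–Carleson condition [6], whose dyadic form has weights $2^{-n}$. Singletons are thin. Thin sets are closed under subsets, finite unions and topological closure. A set that is not thin has finite subsets $S$ with $\|S\|$ arbitrarily large.

**Lemma 2.** *Let $Y$ be thin, let $Z$ be any set, and let $Z^{(k)}$ be the union of the level-$k$ cylinders meeting $Z$. Then $\|Y\cap Z^{(k)}\mid Z\|\to0$ as $k\to\infty$.*

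*Proof.* A cylinder of level at most $k$ that meets $Z^{(k)}$ also meets $Z$. So the quantity is bounded by a tail of the convergent series $\|Y\|$. ∎

A set is *perfect* if it is closed and has no isolated points; we allow the empty set. Fix a nonempty perfect $X\subseteq2^{\mathbb N}$. Open sets are now taken relative to $X$. A *ball of level $n$* is a nonempty intersection of $X$ with a cylinder of level $n$. Any two balls are nested or disjoint, and every open set is a countable disjoint union of balls.

Let $H(X)$ consist of the open sets whose complement in $X$ is perfect. We will repeatedly use the following property of perfect sets:

> $(*)$ If $U$ is open and $a\in H(X)$, then $U\setminus a$ is empty or uncountable.

For open $U$, let $j(U)$ be the union of the balls $B$ for which $B\setminus U$ is countable. By the Cantor–Bendixson theorem, $j(U)\setminus U$ is countable and $j(U)$ is the least member of $H(X)$ containing $U$. In particular, a perfect subset of $X$ that misses $U$ also misses $j(U)$.

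The closure operator $j$ preserves finite intersections. Its set of fixed points $H(X)$ is therefore a complete Heyting algebra, isomorphic to the algebra of open sets modulo countable sets. Its bounds are $\emptyset$ and $X$, and
$$\bigvee_i a_i=j\Big(\bigcup_i a_i\Big),\qquad \bigwedge_i a_i=\operatorname{int}\bigcap_i a_i,\qquad a\to b=X\setminus\overline{a\setminus b}.$$

**Definition 3.** For $a\in H(X)$, let $\ell(a)$ be the union of the balls $B$ for which $B\setminus a$ is thin. Put $\Box a=j(\ell(a))$.

Thus $a\subseteq\ell(a)\subseteq\Box a$, and $\Box a\setminus\ell(a)$ is countable. **Until the end of Section 5.3, we assume that $X$ is a countable union of thin sets.**

**Lemma 3.** *The algebra $H(X)$ is an iSL-algebra. Moreover, every nonempty perfect $G\subseteq X$ contains a nonempty thin perfect set that is nowhere dense in $G$.*

*Proof.* A nonempty perfect $G\subseteq X$ is covered by countably many closed thin sets. By the Baire category theorem, there is a ball $B'$ such that $B'\cap G$ is nonempty and thin. This set is homeomorphic to Cantor space, so it has a nonempty, nowhere dense, perfect subset. This proves the second claim.

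Both $\ell$ and $j$ preserve finite intersections, so $\Box$ preserves finite meets. Let $B$ be a ball not contained in $a$. Apply the Baire argument to $G=B\setminus a$, taking $B'\subseteq B$. Then $B'\subseteq\Box a$, so $B$ meets $\Box a\setminus a$. Hence $X\setminus a\subseteq\overline{\Box a\setminus a}$, which says that $(\Box a\to a)\le a$. ∎

All these operations are *local*: if $a$ and $b$ agree on an open set, so do $\varphi(a)$ and $\varphi(b)$. Given disjoint open sets $C_i$ and elements $b_i\in H(X)$, their *patch*
$$j\Big(\bigcup_i(C_i\cap b_i)\Big)$$
agrees with $b_i$ on $C_i$. It misses every perfect subset of $X$ that misses all the $C_i$.

**Lemma 4.** *For every formula and valuation, there is an $a$ with $\varphi(a)=\bigvee_b\varphi(b)$.*

*Proof.* Partition $\bigcup_b\varphi(b)$ into balls $C_i\subseteq\varphi(b_i)$, by taking the maximal balls that lie in some $\varphi(b)$. Let $a$ be the patch. By locality, $\varphi(a)$ contains $\bigcup_b\varphi(b)$, and hence contains the join. ∎

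### 5.2 Types and demands

Fix $p$, a valuation in $H(X)$, and a finite set $\Phi$ closed under subformulas. Call a formula *$\exists$-exact* or *$\forall$-exact* if it satisfies the corresponding equation of Definition 1. The first property is preserved by finite disjunctions and the second by finite conjunctions.

We identify a subset of $\Phi$ with its conjunction. For $t\subseteq\Phi$, put
$$\bar t=\Phi\setminus t,\qquad \sigma_t=\Big(t\to\bigvee\bar t\Big).$$
Call $t$ a *type* if $\nvdash\sigma_t$. A type contains every member of $\Phi$ that it implies, omits $\bot$, and contains a disjunct of each of its disjunctions.

**Lemma 5.** *For $\Gamma\subseteq\Phi$ and $\chi\in\Phi$, with $t$ ranging over types,*
$$\Gamma\equiv\bigvee_{t\supseteq\Gamma}t,\qquad (\Gamma\to\chi)\equiv\bigwedge_{t\supseteq\Gamma,\ \chi\notin t}\sigma_t .$$

*Proof.* We use downward induction on $\Gamma$. The first equivalence is clear if $\Gamma$ is a type. Otherwise $\Gamma\equiv\bigvee_{\psi\in\bar\Gamma}(\Gamma\wedge\psi)$, and the induction hypothesis applies.

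In the second, only the direction from right to left with $\chi\notin\Gamma$ needs proof. The right-hand side implies $\sigma_\Gamma$, which is either a conjunct or a theorem. By induction, it also implies $\Gamma\wedge\psi\to\chi$ for each $\psi\in\bar\Gamma$. Together these give $\Gamma\to\chi$. ∎

It therefore suffices to show, for every type $t$, that $t$ is $\exists$-exact and $\sigma_t$ is $\forall$-exact. We use downward induction along inclusion of types, the order that also underlies the semantic proofs in [15,16]. Fix $t$. By Lemma 5, the induction hypothesis gives:

> **(IH)** If $t\subsetneq\Gamma\subseteq\Phi$ and $\chi\in\Phi$, then $\Gamma$ is $\exists$-exact and $\Gamma\to\chi$ is $\forall$-exact.

Put
$$t^\circ=t\cup\{\psi:\Box\psi\in t\},\qquad t^+=t\wedge\bigvee\bar t .$$
By (IH), $t^+$ is $\exists$-exact. The *demands* of $t$ are the following pairs $(\Gamma,\chi)$:

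- a *plain* demand $(t\cup\{\alpha\},\chi)$ for each $(\alpha\to\chi)\in\bar t$ with $\alpha\notin t$;
- a *modal* demand $(t^\circ\cup\{\Box\chi\},\chi)$ for each $\Box\chi\in\bar t$.

They correspond to the premises of the right rules for $\to$ and $\Box$ in the calculus G4iSLt [8,14]. In both cases $\Gamma\supsetneq t$, so $\Gamma$ implies $t^+$.

Let $Q$ be the disjunction of the variables in $\bar t$ other than $p$, the formulas $\forall p(\Gamma\to\chi)$ for plain demands, and the formulas $\Box\forall p(\Gamma\to\chi)$ for modal demands. Then $Q$ is $p$-free, and
$$\vdash t\to\Box t^\circ,\qquad \vdash t\wedge Q\to\bigvee\bar t.\tag{2}$$
The first claim follows from $\psi\to\Box\psi$. For the second, assume $t$. A plain disjunct gives $\alpha\to\chi$. A modal disjunct gives $\Box(\Box\chi\to\chi)$, and hence $\Box\chi$.

Applying (F1) to (2), we obtain
$$\vdash(\exists p\,t)\to\Box\exists p\,t^\circ,\qquad \vdash(\exists p\,t)\wedge Q\to\exists p\,t^+,\qquad \vdash((\exists p\,t)\to Q)\to\forall p\,\sigma_t.\tag{3}$$

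### 5.3 Exactness

The following lemma is the main step.

**Lemma 6 (Gluing).** *Assume* (IH). *Let $B\subseteq[\![\exists p\,t]\!]$ be a ball such that $B\setminus[\![\exists p\,t^\circ]\!]$ is thin. Let $P_0$ be a thin, perfect, relatively nowhere dense subset of $B\setminus[\![Q]\!]$, possibly empty. Then there is an $a\in H(X)$ such that $B\subseteq t(a)$ and $P_0\cap\psi(a)=\emptyset$ for all $\psi\in\bar t$.*

*Proof.* **Step 1: the core.** By (IH) and Lemma 4, choose $a_0$ with $t^+(a_0)=[\![\exists p\,t^+]\!]$. Put
$$P=P_0\cup\big(B\setminus[\![\exists p\,t^+]\!]\big).$$
This set is perfect, it misses $[\![Q]\!]$ by (3), and $B\setminus P\subseteq t(a_0)$. We will arrange that the formulas of $\Phi$ true on $P$ are exactly those in $t$.

If $t^\circ\ne t$, also choose $a_1$ with $t^\circ(a_1)=[\![\exists p\,t^\circ]\!]$, and put
$$Z=P_0\cup\big(B\setminus t^\circ(a_1)\big).$$
In this case $Z$ is thin, and $P\subseteq Z$ because $t^\circ$ implies $t^+$.

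**Step 2: witnesses.** Fix a demand $(\Gamma,\chi)$, and let $G=X\setminus[\![\forall p(\Gamma\to\chi)]\!]$. Then $P\subseteq B\setminus[\![Q]\!]\subseteq G$; for a modal demand this uses $c\le\Box c$. Call $y$ a *witness with label $b$* if
$$y\in\Gamma(b)\setminus\chi(b),\qquad y\notin P,\qquad y\in\ell(t^\circ(b)).$$
We claim that the witnesses form a dense subset of $G$.

By (IH), $G$ is the closure of $\bigcup_b(\Gamma(b)\setminus\chi(b))$. Let $U$ be an open set meeting $G$. Since $P_0$ is nowhere dense in a subset of $G$, it is nowhere dense in $G$. Thus $U\setminus P_0$ meets $G$, and so meets some $\Gamma(b)\setminus\chi(b)$. By $(*)$, the latter intersection is uncountable. It misses $P$, because $\Gamma(b)\subseteq[\![\exists p\,t^+]\!]$. By (2), it lies in $\Box t^\circ(b)$, so all but countably many of its points lie in $\ell(t^\circ(b))$. This proves the claim.

**Step 3: meeting the demands.** Consider all pairs consisting of a demand and a ball $D\subseteq B$ that meets $P$. List them so that each occurs infinitely often; if there are none, skip this step. At each stage $n\ge1$ we choose finitely many new disjoint balls $C\subseteq B\setminus P$, with labels $b_C$.

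Let the $n$th pair consist of $(\Gamma,\chi)$ and $D$. Pick $x\in D\cap P$. Choose a ball $D_n\subseteq D$ around $x$ that misses all previously labelled balls and has a level $m\ge n$ with $\sum_{k>m}k^{-2}<2^{-n}$.

*Suppose the demand is plain.* Choose a witness $y\in D_n$, with label $b$. Since $x$ and $y$ share their first $m$ bits, $\|\{y\}\mid P\|<2^{-n}$. Since $y\in\ell(t^\circ(b))$, Lemma 2 gives $\|C\setminus t^\circ(b)\mid\{y\}\|<2^{-n}$ for all sufficiently small balls $C$ around $y$. Choose such a ball inside $(D_n\setminus P)\cap\Gamma(b)$, and set $b_C=b$. Then
$$\|C\setminus t^\circ(b_C)\mid P\|<2^{1-n}.\tag{4}$$

*Suppose the demand is modal.* Since $x\notin[\![\Box\forall p(\Gamma\to\chi)]\!]$, the set $G\cap D_n$ is not thin. By density, neither is the set of witnesses in $D_n$. Choose a finite set $F$ of these witnesses with $\|F\|\ge n$. Around each $y\in F$, with label $b$, choose a ball $C\subseteq(D_n\setminus P)\cap\Gamma(b)$, keeping these balls disjoint, and set $b_C=b$. Here $t^\circ\subseteq\Gamma$, so $C\setminus t^\circ(b_C)=\emptyset$.

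**Step 4: filling the rest of $B$.** Let $R$ be the union of $P$ and all balls labelled in Step 3. Each stage contributes finitely many balls, and those of stage $n$ lie in a cylinder of level at least $n$ that meets $P$. Hence $R$ is closed. Partition the open set
$$O=\big(B\cap\ell(t^\circ(a_0))\big)\setminus R$$
into balls $O_1,O_2,\dots$. Since $B\setminus P\subseteq t(a_0)\subseteq\Box t^\circ(a_0)$, only countably many points of $B$ lie outside $R\cup O$.

If $t^\circ=t$, label every $O_m$ by $a_0$. Otherwise, note that $O_m\setminus t^\circ(a_0)$ is thin by compactness. By Lemma 2, for sufficiently large $k$ the clopen set $N_m=O_m\cap Z^{(k)}$ satisfies
$$\|N_m\setminus t^\circ(a_0)\mid Z\|<2^{-m}.\tag{5}$$
Label $N_m$ by $a_0$. Label $O_m\setminus N_m$ by $a_1$; this set misses $Z$, so it lies in $t^\circ(a_1)$.

We now have disjoint labelled clopen sets $C\subseteq t(b_C)$ that cover $B\setminus P$ up to a countable set. If $t^\circ\ne t$, then (4), (5) and $P\subseteq Z$ show that
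$$S=Z\cup\bigcup_C\big(C\setminus t^\circ(b_C)\big)$$
is thin.

If $p\in t$, put $a=X$. Otherwise, let $a$ be the patch of the labels. In both cases $a$ agrees with $b_C$ on $C$. In particular, $C\subseteq t(a)$ for every labelled set $C$.

**Step 5: verification.** We prove by induction on $\psi\in\Phi$ that
$$\psi\in t\ \Longrightarrow\ B\subseteq\psi(a),\qquad\quad \psi\notin t\ \Longrightarrow\ P\cap\psi(a)=\emptyset.$$

The cases $\bot$ and $p$ hold by construction. Any other variable is implied by $\exists p\,t$ if it lies in $t$, and is a disjunct of $Q$ otherwise. Conjunctions and disjunctions follow from the properties of types. For a disjunction outside $t$, we also use that $P$ is perfect. Four cases remain.

- *$(\alpha\to\chi)\in t$.* If $\chi\in t$, the claim follows by induction. Otherwise $\alpha\notin t$. The set $(B\cap\alpha(a))\setminus\chi(a)$ then misses $P$ and every labelled set. It is countable, and hence empty by $(*)$.

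- *$(\alpha\to\chi)\notin t$.* Then $\chi\notin t$. If $\alpha\in t$, induction gives $P\subseteq\alpha(a)\setminus\chi(a)$. Otherwise, Step 3 and locality give a point of $\alpha(a)\setminus\chi(a)$ in every ball meeting $P$. In both cases $P\subseteq\overline{\alpha(a)\setminus\chi(a)}$.

- *$\Box\chi\in t$.* If $\chi\in t$, use $\chi(a)\le\Box\chi(a)$. Otherwise $\chi\in t^\circ\ne t$, and $B\setminus\chi(a)$ is contained in $S$ up to a countable set. By $(*)$, every cylinder that meets $B\setminus\chi(a)$ also meets $S$. So $B\setminus\chi(a)$ is thin, and $B\subseteq\Box\chi(a)$.

- *$\Box\chi\notin t$.* For each ball $D$ meeting $P$, Step 3 and locality give $\|D\setminus\chi(a)\|\ge n$ for infinitely many $n$. So $P$ misses $\ell(\chi(a))$. Being perfect, it also misses $\Box\chi(a)$.

Since $P_0\subseteq P$, this proves the lemma. ∎

**Theorem 3.** *If $X\subseteq2^{\mathbb N}$ is nonempty, perfect, and a countable union of thin sets, then $H(X)$ is an exact iSL-algebra.*

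*Proof.* We complete the induction step for the type $t$. Put
$$U=[\![\exists p\,t]\!]\cap\ell([\![\exists p\,t^\circ]\!]).$$
By (3), $U$ contains all but countably many points of $[\![\exists p\,t]\!]$. Every sufficiently small ball around a point of $U$ satisfies the hypotheses on $B$ in Lemma 6.

Applying that lemma with $P_0=\emptyset$ gives $U\subseteq\bigcup_a t(a)$. By $(*)$, we get $[\![\exists p\,t]\!]\subseteq\bigvee_a t(a)$. Thus $t$ is $\exists$-exact.

Now put $c=\bigwedge_a\sigma_t(a)$. By (3), $\sigma_t$ is $\forall$-exact provided that
$$c\cap[\![\exists p\,t]\!]\subseteq[\![Q]\!].$$
Suppose this fails. By $(*)$, some point of $c\cap U$ lies outside $[\![Q]\!]$. Take a sufficiently small ball $B\subseteq c$ around it. By Lemma 3, choose a nonempty thin perfect set $P_0$ that is nowhere dense in $B\setminus[\![Q]\!]$. For the element $a$ given by Lemma 6,
$$P_0\subseteq B\subseteq t(a)\cap\sigma_t(a)\subseteq\bigvee_{\psi\in\bar t}\psi(a)\subseteq X\setminus P_0,$$
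which is a contradiction.

This completes the induction. Lemma 5, with $\Gamma=\{\varphi\}$ and with $\Gamma=\emptyset$, $\chi=\varphi$, gives both equations for each $\varphi\in\Phi$. Since $\Phi$, $p$ and the valuation were arbitrary, $H(X)$ is exact. ∎

### 5.4 Realising iSL and IL

It remains to choose $X$ so that no additional formulas are valid. Let $\Lambda=\{1,4,16,\dots\}$. Let $X_{k,r}$ consist of the sequences that begin with $0^k1$ and have, after this prefix, at most $r$ ones at positions outside $\Lambda$. Put
$$X_\infty=\{0^\omega\}\cup\bigcup_{k\ge0}X_{k,k}.$$

**Theorem 4.** *The algebra $H(X_\infty)$ realises iSL. Its Heyting reduct is isomorphic to $H(2^{\mathbb N})$ and realises IL.*

*Proof.* Each $X_{k,r}$ is closed, and is perfect because the bits in $\Lambda$ after the prefix are unconstrained. The sets $X_{k,k}$ converge to $0^\omega$, so $X_\infty$ is perfect too.

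Every point of $X_\infty$ has finitely many ones outside $\Lambda$. The sequences with a prescribed set of such ones meet at most $2^{|\Lambda\cap[0,n)|}\le2\sqrt n$ cylinders of level $n$, so they form a thin set. Hence Theorem 3 applies.

Let $r<k$, and suppose that $a\in H(X_\infty)$ misses $X_{k,r+1}$. Take $x\in X_{k,r}$ and a ball $B$ around it. Changing one sufficiently late bit of $x$ outside $\Lambda$ from $0$ to $1$ gives a point of $B\cap X_{k,r+1}$. These points meet at least $n-O(\log n)$ cylinders of level $n$. Since $\sum 1/n$ diverges, $B\setminus a$ is not thin. So the perfect set $X_{k,r}$ misses $\ell(a)$, and hence misses $\Box a$.

Starting from $a=\emptyset$ and iterating, we find that $X_{k,0}$ misses $[\![\Box^k\bot]\!]$. Thus no $\Box^k\bot$ is valid. By (F3) and Lemma 1, $H(X_\infty)$ realises iSL.

The Heyting reduct depends only on the topology of $X_\infty$, which is a Cantor space. It is exact for IL by (F2). Every variable-free IL-formula is equivalent to $\top$ or $\bot$, so Lemma 1 applies again. ∎

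Patching also lets us solve equations and inequations simultaneously. An algebra is *existentially closed* in a variety if every finite system of equations and inequations over it that is solvable in an extension within the variety is already solvable in the algebra.

**Theorem 5.** *For $X$ as in Theorem 3, $H(X)$ is an existentially closed iSL-algebra. The open subsets of Cantor space modulo countable sets form an existentially closed Heyting algebra.*

*Proof.* The argument is the same in both cases, using $H(X_\infty)$ for the second. Write the system as $\varphi(\bar p)=\top$ and $\psi_i(\bar p)\ne\top$ for $i<k$, with parameters in $H(X)$. If it has a solution in an extension, then
$$[\![\exists\bar p\,\varphi]\!]=\top,\qquad [\![\forall\bar p(\varphi\to\psi_i)]\!]\ne\top\quad(i<k).$$
These are values of terms in the parameters, so the same statements hold in $H(X)$.

Exactness and Lemma 4, applied one variable at a time, give $\bar b$ with $\varphi(\bar b)=X$. Exactness also gives tuples $\bar b_i$ such that $\varphi(\bar b_i)\setminus\psi_i(\bar b_i)$ is nonempty, and hence uncountable. Choose distinct points $y_i$ in these sets, and disjoint balls $C_i\subseteq\varphi(\bar b_i)$ around them. Patch $\bar b_i$ on $C_i$ with $\bar b$ on the clopen remainder. For the resulting tuple, $\varphi$ holds everywhere and $\psi_i$ fails at $y_i$. ∎

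In particular, $H(2^{\mathbb N})$ is a model of the model completion of the theory of Heyting algebras [9]. Darnière [7] constructed the prime model of that theory, which is countable and locally finite. The model obtained here is a complete lattice.

## 6 Conclusion and future work

For each of K, GL, iSL and IL, we have found a complete algebra with exactly that logic in which uniform interpolants are quantifiers over all propositions. By Lemma 1, the second-order propositional theory of each algebra is decidable: compute the interpolants and test provability. For the intuitionistic logics, Proposition 1 shows that no nonempty topological space could have served.

The proof of Theorem 2 uses countable cofinality, and the example at $\omega_1$ shows that this restriction matters. We leave open a characterisation of all scattered spaces that are exact for GL. It would also be interesting to know whether Theorem 4 has a constructive version, which could then be added to the mechanisation in [8].
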